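# Sharp dependence on the operator norm of an inertial viscosity method for proximal split feasibility problems with a tolerance, with an application to LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity algorithm of Ma, Liu and Li for the proximal split feasibility problem does not use the operator norm. We study how its iteration count grows when the linear constraint is multiplied by a large factor $s$, with all parameters and the accuracy fixed. The constraint is assumed to be a strictly feasible tolerance constraint, such as $\|Ax-b\|\le\Delta$. For viscosity weights $cn^{-p}$, $0<p\le1$, the worst-case growth has exact order $s^{1/p}$, and no nonincreasing weights achieve $o(s/\log^2s)$. Weights concentrated on a Cantor set of times reduce the growth to $O(\log s)$. Let $\kappa$ be the stepsize factor and $\sigma$ the bound on the inertia. If $\kappa(1+\sigma)<2$, no weights achieve $o(\log s)$. If $\kappa(1+\sigma)>2$, the growth can be made arbitrarily slow with positive weights, and bounded if zero weights are allowed. The upper bounds hold in real Hilbert spaces. The lower bounds already hold for a planar LASSO problem started at the origin.

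**Keywords** Proximal split feasibility problem · Self-adaptive stepsize · Viscosity method · Inertia · Lower bound

**Mathematics Subject Classification** 47J25 · 65K05 · 90C25 · 90C60

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving (1994) asks for a point of a convex set $C$ whose image under a linear operator $A$ lies in a convex set $Q$. The CQ algorithm of Byrne (2002) solves it with a stepsize that depends on $\|A\|$. López et al. (2012) avoided this norm by using a stepsize of the type of Polyak (1969). Moudafi and Thakur (2014) carried the idea over to the proximal SFP, and Shehu and Iyiola (2017) added inertia.

Ma et al. (2022) combined inertia, the viscosity method of Moudafi (2000), and a self-adaptive step along the sum of the two residual directions; see Wang (2017) for a step of this form. They proved strong convergence using only the nonexpansiveness of the proximal mappings, which confines the stepsize factor $\kappa$ to $(0,2)$.

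Replacing $(A,Q)$ by $(sA,sQ)$ changes the units of the data but not the solutions. The step of López et al. is invariant under this change, whereas the step of Ma et al. is not. This suggests the following question.

**Question.** *Can the parameters of the algorithm of Ma et al. be fixed once and for all so that its iteration count does not grow with the operator norm? If not, what is the least possible growth?*

The closest lower bound known to us is due to He et al. (2025, Theorem 3.1). They exhibit a worst-case orbit of the scaled Polyak step on a planar quadratic. For two perpendicular lines it gives order $s^2$ iterations, from special starting points that depend on $s$. That orbit jumps across an equality constraint at every step, and involves neither viscosity nor inertia. Barros et al. (2026) give upper bounds for Halpern iterations under error bounds. We know of no result on how the viscosity weights and the inertia affect the dependence on $\|A\|$.

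In this paper we treat the case in which $Q$ is a closed neighbourhood of a convex set and $A^{-1}Q$ has a strictly feasible point. The operator and the proximal function on the first space are arbitrary. For constant $\kappa\in(0,2)$, inertia bound $\sigma$ and fixed accuracy, the worst-case growth in $s$ is as follows.

| Viscosity weights $\gamma_n$ | $\kappa(1+\sigma)<2$ | $\kappa(1+\sigma)>2$ |
|---|---|---|
| $cn^{-p}$, $0<p\le1$ | order $s^{1/p}$ | order $s^{1/p}$ |
| any nonincreasing weights | not $o(s/\log^2s)$ | not $o(s/\log^2s)$ |
| best positive weights | order $\log s$ | arbitrarily slow |
| best nonnegative weights | order $\log s$ | bounded |

The reason is that a steady viscosity term holds the iterates just outside $A^{-1}Q$, where the rescaled residual hides the other constraint. Long pauses in the viscosity release them. Thus irregular weights are exponentially better than the usual ones, and a safeguarded inertial term of size $o(\gamma_n)$ can change the order of the iteration count.

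Three earlier ideas are related to our upper bounds. The use of over-relaxation to enter a set with interior goes back to Motzkin and Schoenberg (1954) and Goffin (1980). Kelner et al. (2022) obtain a logarithmic dependence on the ratio of scales for sums of non-interacting strongly convex functions. Self-similar schedules have been used for stepsizes, for example by Agarwal et al. (2021).

Section 2 collects notation and two elementary lemmas. Section 3 contains the lower and upper bounds. Section 4 applies them to LASSO, and Section 5 concludes.

## 2 Preliminaries

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be linear with $\|A\|=1$. Let $F:H_1\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We absorb the proximal parameter into $F$ and put
$$r=I-\operatorname{prox}_F,\qquad C=\arg\min F=r^{-1}(0).$$
Let $Q_0\subset H_2$ be nonempty, closed and convex, and let $\Delta>0$. Define
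$$Q=\{y:\operatorname{dist}(y,Q_0)\le\Delta\},\qquad \varphi(x)=\operatorname{dist}(Ax,Q_0)-\Delta,\qquad D=A^{-1}Q=\{\varphi\le0\}.$$
The function $\varphi$ is convex and $1$-Lipschitz, and $\operatorname{dist}(Ax,Q)=\varphi(x)^+$. On $\{\varphi>-\Delta\}$ it has the continuous gradient
$$\nabla\varphi(x)=A^*(Ax-P_{Q_0}Ax)/\operatorname{dist}(Ax,Q_0),$$
where $P$ denotes the metric projection.

**Lemma 2.1** *If $\varphi(x)\ge0$, then for all $h\in H_1$,*
$$0\le\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle\le\frac{\|h\|^2}{2\Delta}.$$
*If also $\varphi(x^\circ)<0$, then $\|\nabla\varphi(x)\|\ge|\varphi(x^\circ)|/\|x-x^\circ\|$.*

*Proof* The left inequality is convexity, and taking $h=x^\circ-x$ in it gives the last claim. Put $u=Ax-P_{Q_0}Ax$, so that $\|u\|\ge\Delta$. The right inequality follows from
$$\operatorname{dist}(Ax+Ah,Q_0)\le\|u+Ah\|\le\frac{\|u+Ah\|^2+\|u\|^2}{2\|u\|}.\qquad\square$$

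The next facts follow from the firm nonexpansiveness of $\operatorname{prox}_F$ and the demiclosedness principle.

**Lemma 2.2** (Bauschke and Combettes 2017) *The mapping $r$ is $1$-Lipschitz, and $\langle r(x),x-q\rangle\ge\|r(x)\|^2$ for $q\in C$. If $u_k\rightharpoonup u$ and $r(u_k)\to0$, then $u\in C$.*

## 3 Dependence on the operator norm

For $s\ge1$, consider the proximal SFP with function $F$, operator $sA$, and the indicator of $sQ$ as second function. The operator has norm $s$, and the solution set $\Gamma=C\cap D$ does not depend on $s$. We impose the following conditions.

- **(B1)** $\Gamma\ne\emptyset$, and $\varphi(x^\circ)<0$ for some $x^\circ\in H_1$.
- **(B2)** $\gamma_n\in[0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $0\le\tau_n\le\epsilon_n\gamma_n$ for some sequence $\epsilon_n\to0$.
- **(B3)** $f:H_1\to H_1$ is a contraction with constant $\rho\in[0,1)$.
- **(B4)** $0<\underline\kappa\le\kappa_n\le\bar\kappa<4$ and $0\le\sigma<1$.

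We call $(\gamma_n,\tau_n)$ a *schedule*, and call it *positive* if all its terms are positive. Ma et al. (2022) assume a positive schedule and $\bar\kappa<2$. The parameters and the starting points never depend on $s$.

**Algorithm 1** (Ma et al. 2022) Choose $x_0,x_1\in H_1$. For $n\ge1$, put
$$\sigma_n=\min\Big\{\sigma,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},$$
with $\sigma_n=\sigma$ if $x_n=x_{n-1}$, and compute
$$
\begin{aligned}
w_n&=x_n+\sigma_n(x_n-x_{n-1}),& v_n&=s^2\varphi(w_n)^+\nabla\varphi(w_n)+r(w_n),\\
\lambda_n&=\frac{\kappa_n}{2}\cdot\frac{s^2(\varphi(w_n)^+)^2+\|r(w_n)\|^2}{\|v_n\|^2},& y_n&=w_n-\lambda_nv_n,\\
x_{n+1}&=\gamma_nf(x_n)+(1-\gamma_n)y_n.
\end{aligned}
$$

**Remark 3.1** In the notation of Ma et al., $v_n=\nabla E(w_n)+\nabla L(w_n)$. Its first term is zero when $w_n\in D$. We omit their stopping test and set $\lambda_n=0$ when $v_n=0$. By (3.4) below, this happens only if $w_n\in\Gamma$.

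Let $z=P_\Gamma f(z)$ be the solution selected by $f$. Let $\bar z=P_Df(\bar z)$ be the point that would be selected if $F$ were ignored. We study
$$N_s(\varepsilon)=\inf\{N\ge1:\ \|x_n-z\|\le\varepsilon\ \text{ for all }n\ge N\}.$$

Write $a_n=\kappa_n/2$, $a=\underline\kappa/2$, $\bar a=\bar\kappa/2$, $\alpha=1-\rho$, and
$$\varphi_n=\varphi(w_n),\qquad g_n=\|r(w_n)\|,\qquad \ell_n=\|y_n-w_n\|.$$
When $\varphi_n>0$, put $m_n=\|\nabla\varphi(w_n)\|$. By definition,
$$\|w_n-x_n\|\le\tau_n,\qquad \ell_n\|v_n\|=a_n\big(s^2(\varphi_n^+)^2+g_n^2\big).\tag{3.1}$$
Fix $M>0$ with $\tau_n\le M\gamma_n$ for all $n$. The letter $K$ denotes positive constants independent of $s$ and $n$.

**Lemma 3.1** *Assume (B1)–(B4). There are $R,m>0$, depending only on the unscaled problem, $f$, $M$ and a bound for $\|x_1\|$, with the following properties.*

(i) *The points $x_n,w_n,y_n,f(x_n)$ lie within distance $R$ of $z$. Moreover $g_n,\varphi_n\le R$, and $m\le m_n\le1$ when $\varphi_n>0$.*

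(ii) *With $c_0=2/\bar a-1>0$,*
$$\|y_n-z\|^2\le\|w_n-z\|^2-c_0\ell_n^2,\qquad \varphi_n\le2\ell_n/a.\tag{3.2}$$

(iii) *Suppose that $\|y_n-q\|^2\le\|w_n-q\|^2-c\ell_n^2$ for some $q\in H_1$ and $c>0$, and that $\gamma_n\le\beta\le\frac12$ and $\tau_n\le\beta\gamma_n$. Then*
$$\|x_{n+1}-q\|^2\le(1-\alpha\gamma_n)\|x_n-q\|^2-\tfrac c4\ell_n^2+2\gamma_n\langle f(q)-q,w_n-q\rangle+K\beta\gamma_n,\tag{3.3}$$
*where $K$ depends only on $R,c,q,z,f$.*

*Proof* Lemmas 2.1 and 2.2 give
$$\langle v_n,w_n-z\rangle\ge s^2(\varphi_n^+)^2+g_n^2.\tag{3.4}$$
Hence $\lambda_n\langle v_n,w_n-z\rangle\ge\ell_n^2/a_n$, which yields the first part of (3.2). By the Cauchy–Schwarz inequality, $\|v_n\|^2\le(s^2+1)\big(s^2(\varphi_n^+)^2+g_n^2\big)$. Together with (3.1) and $s\ge1$, this gives $\ell_n\ge a\varphi_n^+/\sqrt2$, and (ii) follows.

Consequently,
$$\|x_{n+1}-z\|\le(1-\alpha\gamma_n)\|x_n-z\|+\gamma_n(\|f(z)-z\|+M).$$
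Thus $\|x_n-z\|\le\max\{\|x_1-z\|,(\|f(z)-z\|+M)/\alpha\}$. This and Lemmas 2.1 and 2.2 give (i).

For (iii), start from the usual viscosity estimate (cf. Ma et al. 2022, (3.11))
$$\|x_{n+1}-q\|^2\le\gamma_n\rho\|x_n-q\|^2+(1-\gamma_n)\|y_n-q\|^2+2\gamma_n\langle f(q)-q,x_{n+1}-q\rangle.$$
Insert $\|w_n-q\|^2\le\|x_n-q\|^2+K\tau_n$ and $\|x_{n+1}-w_n\|\le\ell_n+2R\gamma_n$. The resulting multiple of $\gamma_n\ell_n$ is at most $\frac c4\ell_n^2+K\gamma_n^2$, and (3.3) follows. $\square$

We begin with the lower bounds, for which we assume $\bar\kappa<2$. Fix $a'\in(\bar a,1)$. If $\bar\kappa(1+\sigma)<2$, choose $a'$ so that also $\chi:=1-a'(1+\sigma)>0$.

**Lemma 3.2** *Assume (B1)–(B4) and $\bar\kappa<2$. There is $K_0>0$, independent of $s$ and $n$, such that $s\varphi_n\ge K_0$ implies*
$$m_n\ell_n\le a'\varphi_n,\qquad \lambda_n\le\frac{2}{m^2s^2},\qquad \|y_n-\bar z\|^2\le\|w_n-\bar z\|^2-\ell_n^2.\tag{3.5}$$

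*Proof* Take $K_0\ge2R/m$. Then $\|v_n\|\ge s^2\varphi_nm_n\big(1-R/(mK_0)\big)$, so by (3.1),
$$m_n\ell_n\le\bar a\,\varphi_n\,\frac{1+R^2/K_0^2}{1-R/(mK_0)}.$$
For large $K_0$ this gives the first inequality. The second follows from $\lambda_n=\ell_n/\|v_n\|$.

Since $\varphi(\bar z)\le0$ and $\bar a<1$, for large $K_0$ we also have
$$\langle v_n,w_n-\bar z\rangle\ge s^2\varphi_n^2-R(R+\|z-\bar z\|)\ge a_n(s^2\varphi_n^2+g_n^2).$$
Thus $\lambda_n\langle v_n,w_n-\bar z\rangle\ge\ell_n^2$, which is the third inequality. $\square$

Call step $n$ *dominated* if $s\varphi_n\ge K_0$. For such a step, let
$$\psi_n(x)=\varphi_n+\langle\nabla\varphi(w_n),x-w_n\rangle.$$
This function is affine and $1$-Lipschitz, and $\psi_n\le\varphi$. The lower bounds concern the indices $n$ satisfying one of the following conditions, for a suitable constant $K_*\ge1$.

- **(L1)** The sequence $(\gamma_j)$ is nonincreasing and $\gamma_n\ge K_*/s$.
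- **(L2)** $\bar\kappa(1+\sigma)<2$ and $n\le K_*^{-1}\log s$.

**Lemma 3.3** *Assume (B1)–(B4), $\bar\kappa<2$ and $\varphi_1>0$. Let $e>0$ be independent of $s$, with $\tau_j\le e\gamma_j/4$ for all $j$. Suppose that*
$$\psi_n(f(x_n))\ge e\quad\text{and}\quad\varphi_n\le\tfrac54e\tag{3.6}$$
*whenever steps $1,\dots,n$ are dominated. Then there is $K_*$ such that, for all large $s$, steps $1,\dots,n$ are dominated whenever (L1) or (L2) holds.*

*Proof* Step 1 is dominated for large $s$, because $\varphi_1$ does not depend on $s$. If steps $1,\dots,n$ are dominated, then (3.5) and (3.6) give
$$\psi_n(x_{n+1})\ge\gamma_ne+(1-\gamma_n)(1-a')\varphi_n.\tag{3.7}$$

If the weights are nonincreasing, then $\varphi_{n+1}\ge\gamma_ne-\tau_{n+1}\ge\gamma_ne/2$. So step $n+1$ is dominated when $\gamma_n\ge2K_0/(es)$. This settles (L1).

Now let $\bar\kappa(1+\sigma)<2$, and write $\sigma'=\sigma_{n+1}$. Using (3.7) and $\psi_n(x_n)\le\varphi_n+\tau_n$, we obtain
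$$
\begin{aligned}
\varphi_{n+1}&\ge(1+\sigma')\psi_n(x_{n+1})-\sigma'\psi_n(x_n)\\
&\ge(1-\gamma_n)\big(1-a'(1+\sigma')\big)\varphi_n+\gamma_n\big(e+\sigma'(e-\varphi_n)\big)-\sigma'\tau_n\\
&\ge(1-\gamma_n)\chi\varphi_n+\gamma_ne/2\ \ge\ \min\{\chi\varphi_n,e/2\}.
\end{aligned}
$$
Hence $\varphi_{n+1}\ge\chi^n\min\{\varphi_1,e/2\}$. For large $s$, this is at least $K_0/s$ as long as $\chi^n\ge s^{-1/2}$. This settles (L2). $\square$

The first lower bound applies to every schedule.

**Theorem 3.1** *Let the parameters satisfy (B2) and (B4) with $\bar\kappa<2$, and let $\Lambda\ge8M$. Take $H_1=\mathbb R^2$, $H_2=\mathbb R$ and*
$$Ax=\tfrac45x^{(1)}+\tfrac35x^{(2)},\qquad Q=[\Lambda,3\Lambda],\qquad C=\{x:\|x\|_1\le\tfrac{13}{10}\Lambda\}.$$
*Let $F$ be the indicator of $C$, let $f=0$, and start at $x_0=x_1=0$. Then (B1) holds, and there is $K_*$ such that, for all large $s$,*
$$\operatorname{dist}(x_n,\Gamma)\ge\Lambda/4\quad\text{whenever (L1) or (L2) holds.}$$

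*Proof* Here $Q_0=\{2\Lambda\}$ and $\Delta=\Lambda$. Put $u=(\frac45,\frac35)$ and $u^\perp=(\frac35,-\frac45)$. Then $\bar z=\Lambda u$, $\varphi(2\Lambda u)<0$ and $(\frac{11}{10}\Lambda,\frac15\Lambda)\in\Gamma$. Every $x\in\Gamma$ satisfies
$$\tfrac{13}{10}\Lambda\ge x^{(1)}+x^{(2)}=\tfrac75\langle u,x\rangle-\tfrac15\langle u^\perp,x\rangle$$
and $\langle u,x\rangle\ge\Lambda$. Hence $\langle u^\perp,x\rangle\ge\Lambda/2$ on $\Gamma$.

Suppose that steps $1,\dots,n$ are dominated. By (3.5), for $j\le n$,
$$\|x_{j+1}-\bar z\|\le(1-\gamma_j)\|x_j-\bar z\|+\gamma_j(\Lambda+M).$$
Since $\|x_1-\bar z\|=\Lambda$, we get $\varphi_n\le\|w_n-\bar z\|\le\Lambda+2M\le\frac54\Lambda$. In particular $\langle u,w_n\rangle<3\Lambda$, so $\varphi_n>0$ forces $\langle u,w_n\rangle<\Lambda$. Therefore $\psi_n(x)=\Lambda-\langle u,x\rangle$, and (3.6) holds with $e=\Lambda$. As $\varphi_1=\Lambda$, Lemma 3.3 applies.

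Let $n$ satisfy (L1) or (L2), and put $t_j=|\langle u^\perp,x_j\rangle|$. The first term of $v_j$ is parallel to $u$. The bound on $\lambda_j$ in (3.5) therefore gives
$$t_1=0,\qquad t_{j+1}\le(1-\gamma_j)t_j+\gamma_j\Lambda/8+Ks^{-2}\qquad(j<n).$$
Under (L1), we have $Ks^{-2}\le\gamma_j\Lambda/8$ for large $s$, so $t_n\le\Lambda/4$. Under (L2), we have $t_n\le\Lambda/8+Kns^{-2}\le\Lambda/4$ for large $s$. In both cases $\operatorname{dist}(x_n,\Gamma)\ge\Lambda/4$. $\square$

For small weights, the same delay occurs on every problem with $f(\bar z)\ne\bar z$ and $\bar z\notin C$.

**Theorem 3.2** *Assume (B1), (B3), (B4), $\bar\kappa<2$, $f(\bar z)\ne\bar z$ and $\bar z\notin C$. There is $\beta>0$ with the following property. Let the schedule satisfy (B2), with $\gamma_n\le\beta$ and $\tau_n\le\beta\gamma_n$ for all $n$. Let $(x_0,x_1)$ belong to the nonempty open set on which $\|x_1-\bar z\|<\beta$ and $w_1\notin D$. Then there is $K_*$ such that, for all large $s$,*
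$$\operatorname{dist}(x_n,\Gamma)\ge\tfrac12\operatorname{dist}(\bar z,\Gamma)>0\quad\text{whenever (L1) or (L2) holds.}$$

*Proof* The vector $f(\bar z)-\bar z$ is a nonzero normal to $D$ at $\bar z$. Hence $\varphi(\bar z)=0$, and the strict feasibility in (B1) gives $f(\bar z)-\bar z=\mu\nabla\varphi(\bar z)$ with $\mu>0$. The set of starting points is open because $w_1$ is continuous in $(x_0,x_1)$. It contains all pairs $x_0=x_1\notin D$ close to the boundary point $\bar z$.

Put $e=\frac\mu2\|\nabla\varphi(\bar z)\|^2$. By continuity, there is a positive $\zeta\le\frac12\min\{1,e,\operatorname{dist}(\bar z,\Gamma)\}$ such that
$$\varphi(w)+\langle\nabla\varphi(w),f(x)-w\rangle\ge e\qquad\text{if }\|x-\bar z\|,\|w-\bar z\|\le2\zeta.$$
Require $\beta\le\min\{\zeta,e/4\}$. Use Lemma 3.1 with $M=1$ and the bound $\|x_1\|\le\|\bar z\|+1$, so that its constants do not depend on $\beta$.

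Suppose that step $n$ is dominated and $\|x_n-\bar z\|\le\zeta$. Then $\|w_n-\bar z\|\le2\zeta$, so (3.6) holds. Convexity and (3.2) give
$$2\gamma_n\langle f(\bar z)-\bar z,w_n-\bar z\rangle\le2\mu\gamma_n\varphi_n\le\tfrac14\ell_n^2+K\gamma_n^2.$$
By (3.5), we may apply (3.3) with $q=\bar z$ and $c=1$. This yields
$$\|x_{n+1}-\bar z\|^2\le(1-\alpha\gamma_n)\zeta^2+K\beta\gamma_n\le\zeta^2,$$
provided that $K\beta\le\alpha\zeta^2$. By induction, $\|x_n-\bar z\|\le\zeta$ and (3.6) hold as long as the steps are dominated. Lemma 3.3 completes the proof. $\square$

We turn to the upper bounds, and allow the full range (B4). Fix $\theta\in(0,\frac14]$. If $\underline\kappa(1+\sigma)>2$, take $\theta$ so small that
$$(1-2\theta)(1-\theta)\,a(1+\sigma)>1.\tag{3.8}$$
Let $\delta>0$ and $0<\eta\le\frac\theta2\min\{a\delta,m\Delta\}$. Call step $n$

- *long* if $\ell_n>\eta$;
- *good* if $\ell_n\le\eta$ and $g_n\le\delta$;
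- *masked* if $\ell_n\le\eta$ and $g_n>\delta$.

A *run* is an interval of integers consisting of masked steps. The *mass* of a set of steps is the sum of their weights $\gamma_j$.

**Lemma 3.4** *Assume (B1)–(B4). If step $n$ is masked, then $\varphi_n>0$ and*
$$m_n\ell_n\ge(1-\theta)a\max\{\varphi_n,\delta/s\},\tag{3.9}$$
$$\varphi\big(w_n+t(y_n-w_n)\big)\le\varphi_n-(1-\theta)\,t\,m_n\ell_n\qquad(0\le t\le2).\tag{3.10}$$

*Proof* By (3.1), $g_n/\|v_n\|\le\ell_n/(ag_n)\le\theta/2$. Thus $v_n\ne r(w_n)$, so $\varphi_n>0$. Also
$$s^2\varphi_nm_n=\|v_n-r(w_n)\|\ge(1-\theta/2)\|v_n\|.$$
Substituting this in (3.1) gives $m_n\ell_n\ge(1-\theta/2)\,a\big(\varphi_n+\delta^2/(s^2\varphi_n)\big)$, which implies (3.9).

The angle between $v_n$ and $v_n-r(w_n)$ is acute, and its sine is at most $\theta/2$. Hence $\langle\nabla\varphi(w_n),y_n-w_n\rangle\le-(1-\theta/2)m_n\ell_n$. Since $t^2\ell_n^2/(2\Delta)\le\frac\theta2tm\ell_n$ for $0\le t\le2$, Lemma 2.1 gives (3.10). $\square$

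The next lemma shows that a run cannot survive a long pause in the viscosity.

**Lemma 3.5** *Assume (B1)–(B4). There are $\vartheta,K_1>0$, independent of $s$, with the following property. Let $[i,n]$ be a run with $i<n$, and suppose that $\gamma_j,\tau_j\le\vartheta/s$ for $i\le j<n$. Then:*

(i) $n-i\le K_1(1+\log s)$;

(ii) *if $\underline\kappa(1+\sigma)>2$ and $0<\tau_n\le1$, then $n-i\le K_1\big(1+\log(1/\tau_n)\big)$.*

*Proof* Put $\vartheta=\theta a\delta/(8R+2)$, and let $i\le j<n$. By (3.9),
$$4R\gamma_j+\tau_j\le\theta m_j\ell_j.\tag{3.11}$$
The point $w_{j+1}=(1+\sigma_{j+1})x_{j+1}-\sigma_{j+1}x_j$ lies within distance $4R\gamma_j+\tau_j$ of $w_j+(1+\sigma_{j+1})(y_j-w_j)$. Step $j+1$ is masked, so (3.10) and (3.11) yield
$$0<\varphi_{j+1}\le\varphi_j-(1-2\theta)(1+\sigma_{j+1})m_j\ell_j.\tag{3.12}$$
It follows that $m_j\ell_j\le2\varphi_j$ and, by (3.9), that $\varphi_{j+1}\le(1-a/4)\varphi_j$. Therefore
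$$\frac{a\delta}{2s}\le m_{n-1}\ell_{n-1}\le2R(1-a/4)^{n-1-i},\tag{3.13}$$
which proves (i).

For (ii), note that $\sigma_n=\sigma$ is impossible: by (3.8) and (3.9), the right side of (3.12) would be negative for $j=n-1$. Hence $\sigma_n<\sigma$, which means that $\tau_n=\sigma_n\|x_n-x_{n-1}\|$. By (3.11) and (3.13),
$$\tau_n\le\ell_{n-1}+2R\gamma_{n-1}+\tau_{n-1}\le2\ell_{n-1}\le\frac{4R}{m}(1-a/4)^{n-1-i}.$$
This proves (ii). $\square$

Runs of small mass do not obstruct convergence.

**Lemma 3.6** *Assume (B1)–(B4) and let $\varepsilon>0$. One can choose $\delta,\eta$ as above, $\beta\in(0,\frac12]$ and $S>0$, all independent of $s$, so that the following holds for every $n_0\ge1$. Suppose that $\gamma_n\le\beta$ and $\tau_n\le\beta\gamma_n$ for $n\ge n_0$, and that every run in $[n_0,\infty)$ has mass at most $\beta$. Then $\|x_n-z\|\le\varepsilon$ whenever $\sum_{j=n_0}^{n-1}\gamma_j\ge S$.*

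*Proof* There is $\delta>0$ such that
$$\|x-z\|\le R,\quad\|r(x)\|\le2\delta,\quad\varphi(x)\le\delta\quad\Longrightarrow\quad2\langle f(z)-z,x-z\rangle\le\alpha\varepsilon^2/8.\tag{3.14}$$
Otherwise, a sequence of counterexamples with $\delta\to0$ would have a weak cluster point $x$ with $\langle f(z)-z,x-z\rangle>0$. By Lemma 2.2 and the weak lower semicontinuity of $\varphi$, we would have $x\in\Gamma$, contradicting $z=P_\Gamma f(z)$.

From now on we consider only steps $n\ge n_0$. By (3.2), good and masked steps satisfy $\varphi_n\le2\eta/a\le\delta$. In particular, (3.14) applies to $w_n$ at every good step.

Let $[i,n]$ be a run such that step $i-1$ is good. Then
$$\sum_{j=i-1}^{n-1}\|w_{j+1}-y_j\|\le\sum_{j=i-1}^{n-1}(2R\gamma_j+\tau_{j+1})\le(4R+1)\beta.$$
By (3.10), $\varphi_{j+1}\le\varphi_j-\frac m2\ell_j+\|w_{j+1}-y_j\|$ for $i\le j<n$. Summing and using $\varphi_n>0$, we get
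$$\frac m2\sum_{j=i}^{n-1}\ell_j\le\frac{2\eta}{a}+(4R+1)\beta.$$
Hence $\|w_n-w_{i-1}\|\le K(\eta+\beta)$, where $K$ depends only on $R,m,a$. Fix $\eta$ with $K\eta\le\delta/2$, and require $K\beta\le\delta/2$. Since $r$ is $1$-Lipschitz, $g_n\le2\delta$, so (3.14) applies to $w_n$ as well.

Call the remaining steps *bad*. A bad step is long, or belongs to a run that starts at $n_0$ or immediately after a long step. Put $d_n=\|x_n-z\|^2$ and $B=2R\|f(z)-z\|$. For small $\beta$, (3.3) and (3.14) give
$$d_{n+1}-d_n\le\alpha\gamma_n\big(\varepsilon^2/4-d_n\big)+\pi_n,\qquad \pi_n=B\gamma_n\mathbf 1_{\{n\text{ bad}\}}-\tfrac{c_0}4\eta^2\mathbf 1_{\{n\text{ long}\}}.\tag{3.15}$$
In an interval containing $k$ long steps, the bad steps have mass at most $(2k+1)\beta$. Require $2B\beta\le c_0\eta^2/4$ and $B\beta\le\varepsilon^2/4$. Then the sum of $\pi_j$ over any finite interval is at most $\varepsilon^2/4$.

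Let $S=4(R^2+\varepsilon^2)/(\alpha\varepsilon^2)$, and suppose that $\sum_{j=n_0}^{n-1}\gamma_j\ge S$. If $d_j\ge\varepsilon^2/2$ for all $n_0\le j<n$, summing (3.15) gives $d_n<0$, which is absurd. So there is a last index $i\in[n_0,n)$ with $d_i<\varepsilon^2/2$. Summing (3.15) from $i$ to $n-1$ gives
$$d_n\le\varepsilon^2/2+\varepsilon^2/4+\varepsilon^2/4=\varepsilon^2.\qquad\square$$

It remains to find one schedule that has suitable pauses for every $s$. Let $n_k$ be the binary expansion of $k$ read in base three:
$$n_1,n_2,n_3,\ldots=1,3,4,9,10,12,13,27,\ldots$$
Let $(\omega_n)\subset[0,\frac12]$ be nonincreasing and summable. The *Cantor schedule* with background $\omega$ is
$$\gamma_n=\begin{cases}1/(k+1),&n=n_k,\\ \omega_n,&\text{otherwise},\end{cases}\qquad \tau_n=\gamma_n^2.\tag{3.16}$$
It satisfies (B2), and it is positive if $\omega$ is positive. Put $n_\omega(s)=\min\{n\ge1:\omega_n\le s^{-2}\}$.

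**Theorem 3.3** *Assume (B1)–(B4), and fix $x_0,x_1\in H_1$ and $\varepsilon>0$. In each case below there is $K$ such that the stated bound holds for all $s\ge1$.*

(a) *If $\gamma_n=cn^{-p}$ with $0<c<1$ and $0<p\le1$, then $N_s(\varepsilon)\le Ks^{1/p}$.*

(b) *For the Cantor schedule, $N_s(\varepsilon)\le K\big(n_\omega(s)+\log s\big)$.*

(c) *For the Cantor schedule with $\underline\kappa(1+\sigma)>2$, $N_s(\varepsilon)\le Kn_\omega(s)$. In particular, if $\omega\equiv0$, then $\sup_{s\ge1}\|x_n-z\|\to0$.*

*Proof* Take $\delta,\eta,\beta,S$ from Lemma 3.6, and then $\vartheta,K_1$ from Lemma 3.5.

(a) Put $\vartheta'=\min\{\vartheta,\beta/(K_1+1)\}$. There is $n_0\le Ks^{1/p}$ such that $\gamma_n\le\vartheta'/s$ and $\tau_n\le\beta\gamma_n$ for $n\ge n_0$. By Lemma 3.5(i), a run in $[n_0,\infty)$ has at most $1+K_1(1+\log s)\le(K_1+1)s$ steps. Its mass is therefore at most $\beta$. Since $\gamma_j\ge c/j$, we have $\sum_{j=n_0}^{n-1}\gamma_j\ge S$ for $n\ge n_0\exp(S/c)$. Lemma 3.6 gives the result.

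(b), (c) We use two properties of the sequence $(n_k)$. First, $2^l\le k<2^{l+1}$ if and only if $3^l\le n_k<3^{l+1}$. For these $k$ we have $2^{-l-1}\le\gamma_{n_k}\le2^{-l}$, so each interval $[3^l,3^{l+1})$ has mass at least $\frac12$. Second, if $k\ge2$ and $2^t$ is the largest power of two dividing $k$, then
$$n_k-n_{k-1}=3^t-(1+3+\dots+3^{t-1})=(3^t+1)/2.$$

Fix an integer $\nu\ge1$ with $2^{-\nu}\le\beta/2$, and put $J_l=(3^{l-\nu}-1)/2$. Choose $l_*>\nu$, independent of $s$, such that
$$\sum_{n\ge3^{l_*}}\omega_n\le\min\{\beta/2,\vartheta^2\},\qquad J_l>K_1\big(1+(l+1)\log4\big)\quad\text{for all }l\ge l_*.$$
Let $l_0\ge l_*$ be the least integer such that $3^{l_0}\ge n_\omega(s)$ and, in case (b) only, $J_{l_0}>K_1(1+\log s)$. Set $n_0=3^{l_0}$. Then $n_0\le K(n_\omega(s)+\log s)$ in case (b), and $n_0\le Kn_\omega(s)$ in case (c). For $n\ge n_0$ we have
$$\gamma_n\le\beta,\qquad\tau_n\le\beta\gamma_n,\qquad\omega_n\le\min\{\vartheta^2,s^{-2}\}\le\vartheta/s.$$

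Call $k$ a *checkpoint* if $2^l\le k<2^{l+1}$ for some $l\ge l_0$ and $2^{l-\nu}$ divides $k$. We claim that no run in $[n_0,\infty)$ contains both $n_{k-1}$ and $n_k$ for a checkpoint $k$. Otherwise Lemma 3.5 would apply to $[i,n]=[n_{k-1}+1,n_k]$, for which $n-i\ge J_l$ and $\tau_n\ge4^{-l-1}$. This contradicts part (i) of that lemma in case (b), and part (ii) in case (c).

Every power $2^l$ with $l\ge l_0$ is a checkpoint. So the indices $k$ for which $n_k$ lies in a given run belong to a single block $[2^l,2^{l+1})$, and there are at most $2^{l-\nu}$ of them. The mass of the run is therefore at most $2^{-\nu}+\beta/2\le\beta$. Lemma 3.6 now gives $N_s(\varepsilon)\le3^{\lceil2S\rceil}n_0$. Finally, $n_\omega\equiv1$ when $\omega\equiv0$. $\square$

Say that a schedule *guarantees* the growth $\Phi$ if $N_s(\varepsilon)=O(\Phi(s))$ as $s\to\infty$ for every problem of Section 2 satisfying (B1), every contraction $f$, all starting points and every $\varepsilon>0$.

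**Corollary 3.1** *Let $\kappa_n\equiv\kappa\in(0,2)$ and $\sigma\in[0,1)$, and consider schedules satisfying (B2).*

(i) *A schedule with $\gamma_n=cn^{-p}$, $0<p\le1$, guarantees $s^{1/p}$, but no $\Phi=o(s^{1/p})$. No schedule with nonincreasing $\gamma_n$ guarantees any $\Phi=o(s/\log^2s)$.*

(ii) *If $\kappa(1+\sigma)<2$, some positive schedule guarantees $\log s$, and no schedule guarantees any $\Phi=o(\log s)$.*

(iii) *If $\kappa(1+\sigma)>2$, some schedule guarantees bounded growth, and every $\Phi$ tending to infinity is guaranteed by some positive schedule.*

*Proof* The lower bounds follow from Theorem 3.1 with $\varepsilon<\Lambda/4$. For the second claim of (i), divergence of $\sum\gamma_n$ implies $\gamma_n\ge1/(n\log^2n)$ for infinitely many $n$. For large such $n$ and $s=K_*n\log^2n$, condition (L1) holds, so $N_s(\varepsilon)>n\ge s/(K_*\log^2s)$.

The upper bounds follow from Theorem 3.3. In (ii), take $\omega_n=2^{-n}$. In (iii), take $\omega\equiv0$ for the first claim. For the second, take $\omega_n=\min\{2^{-n},t_n^{-2}\}$, where
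$$t_n=\sup\big(\{1\}\cup\{s\ge1:\Phi(s)<n+1\}\big)<\infty.$$
Then $n_\omega(s)\le\Phi(s)$ whenever $\Phi(s)\ge1$. $\square$

**Remark 3.2** Without inertia, the threshold is $\kappa=2$. Bounded growth is then impossible throughout the range $(0,2)$ that Ma et al. obtain from nonexpansiveness alone. By Theorem 3.3(c), it is attainable throughout the additional range $(2,4)$ that firm nonexpansiveness provides. Inertia lowers the threshold to $2/(1+\sigma)$.

## 4 Application to the LASSO problem

**Example 4.1** (Noisy data) Let $A$ be a matrix of norm one, and consider the problem
$$\text{find }x\text{ such that }\quad\|x\|_1\le t,\qquad\|sAx-sb\|\le s\Delta.$$
Let $F$ be the indicator of the $\ell_1$-ball, and let $f(x)=\rho x$ with $0\le\rho<1$. Then $z=P_\Gamma0$ and $\bar z=P_D0$. Suppose that the problem is feasible and that
$$\min_x\|Ax-b\|<\Delta<\|b\|,\qquad\|P_D0\|_1>t.$$
These conditions say that the tolerance can be met strictly, that zero does not meet it, and that the $\ell_1$ constraint affects the selected solution. They give (B1), $f(\bar z)\ne\bar z$ and $\bar z\notin C$.

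Take $\kappa_n\equiv\kappa\in(0,2)$, $\gamma_n=c/n$ and $\tau_n=\gamma_n^2$, with $c$ sufficiently small. By Theorems 3.2 and 3.3(a), $N_s(\varepsilon)$ has exact order $s$ for all small $\varepsilon$, on a nonempty open set of starting points. If $\kappa(1+\sigma)>2$, replacing this schedule by (3.16) with $\omega\equiv0$ makes $N_s(\varepsilon)$ bounded in $s$ for every starting point. The pairs $(\kappa,\sigma)=(1.9,0.9)$ and $(1.6,0.3)$, used by Ma et al. for signal recovery and deblurring, both satisfy this inequality.

**Example 4.2** (Exact data) In Theorem 3.1, replace $Q$ by the singleton $\{\Lambda\}$. The new solution set is a nonempty subset of the old one. All dominated steps in that proof satisfy $Aw_n<\Lambda$, and at such points the two problems give the same update. Hence both lower bounds also hold for LASSO with exact data.

**Remark 4.1** These statements concern Algorithm 1 with the exact projection onto the $\ell_1$-ball, whereas the experiments of Ma et al. use a subgradient projection. A small constant $c$ postpones the delay in (L1), but avoiding it for a given large $s$ requires $c=O(1/s)$, and hence information about the operator norm.

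## 5 Conclusions

For strictly feasible tolerance constraints, we have determined how far the dependence of Algorithm 1 on a large operator norm can be reduced by the choice of schedule. For constant $\kappa\in(0,2)$, harmonic weights cost a factor proportional to the norm in the worst case. The best schedules cost a logarithmic factor when $\kappa(1+\sigma)<2$. When $\kappa(1+\sigma)>2$, the factor is bounded if zero weights are allowed, and grows arbitrarily slowly with positive weights.

On the curve $\kappa(1+\sigma)=2$ we have proved only the logarithmic upper bound. The upper bounds use $\Delta>0$, so they do not cover exact data or a general second function. Their dependence on the accuracy comes from the compactness argument in (3.14) and is not explicit.

## References

Agarwal N, Goel S, Zhang C (2021) Acceleration via fractal learning rate schedules. In: Proceedings of the 38th International Conference on Machine Learning, PMLR 139

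Barros P, Guigues V, Behling R, Santos LR (2026) New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451

Bauschke HH, Combettes PL (2017) Convex analysis and monotone operator theory in Hilbert spaces, 2nd edn. Springer, Cham

Byrne C (2002) Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 18:441–453

Censor Y, Elfving T (1994) A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 8:221–239

Goffin JL (1980) The relaxation method for solving systems of linear inequalities. Math Oper Res 5:388–414

He C, Gao W, Jiang B, Udell M, Zhang S (2025) New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231

Kelner J, Marsden A, Sharan V, Sidford A, Valiant G, Yuan H (2022) Big-step-little-step: efficient gradient methods for objectives with multiple scales. In: Proceedings of the 35th Conference on Learning Theory, PMLR 178

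López G, Martín-Márquez V, Wang F, Xu HK (2012) Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Problems 28:085004

Ma X, Liu H, Li X (2022) The iterative method for solving the proximal split feasibility problem with an application to LASSO problem. Comput Appl Math 41:5

Motzkin TS, Schoenberg IJ (1954) The relaxation method for linear inequalities. Canad J Math 6:393–404

Moudafi A (2000) Viscosity approximation methods for fixed-points problems. J Math Anal Appl 241:46–55

Moudafi A, Thakur BS (2014) Solving proximal split feasibility problems without prior knowledge of operator norms. Optim Lett 8:2099–2110

Polyak BT (1969) Minimization of unsmooth functionals. USSR Comput Math Math Phys 9(3):14–29

Shehu Y, Iyiola OS (2017) Convergence analysis for the proximal split feasibility problem using an inertial extrapolation term method. J Fixed Point Theory Appl 19:2483–2510

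Wang F (2017) A new iterative method for the split common fixed point problem in Hilbert spaces. Optimization 66:407–415
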